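# The price of insensitivity to additive scaling in the DIRECT algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the sensitivity of the DIRECT algorithm to additive scaling cannot be removed without an exponential loss on some well-scaled problems. Fix the dimension $n$, a balance parameter $0<\epsilon\le 1/100$, and $0<\eta<1$. For each small $\delta$ we construct a family of 1-Lipschitz functions with minimum value zero, each of which DIRECT minimizes exactly in $O(\log(1/\delta))$ evaluations. Every algorithm that is unaffected by additive constants needs more than $\delta^{-n+\eta}$ evaluations, with probability at least $1/2$, to reach accuracy $\delta$ on one of them. The logarithm and the exponent $n$ are both best possible.

**Keywords** DIRECT · Global optimization · Additive scaling · Lower bounds

## 1 Introduction

The DIRECT algorithm of Jones, Perttunen and Stuckman [4] minimizes a function on a box by sampling the centers of smaller and smaller hyperrectangles. It has one parameter, $\epsilon$, which limits local refinement. A survey is given in [3].

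The test in which $\epsilon$ appears uses the magnitude of the best value found, so adding a constant to the objective can change the search. Finkel and Kelley [2] proved that a large constant obstructs refinement of the best hypercube. They removed this dependence by measuring function values from their median. We ask how good such a repair can be. Can a method ignore additive constants and still be about as fast as DIRECT on every problem that was well scaled to begin with? We show that no method can, and we determine how much must be lost.

We consider the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^n, \tag{1}$$

where $f$ is 1-Lipschitz in the Euclidean norm and has minimum value $f^*$. An algorithm $\mathcal A$ chooses each sample point from the earlier points, their values, and possibly random numbers. We write $\operatorname{cost}_{\mathcal A}(f,\delta)$ for the number of evaluations up to and including the first with $f(x)\le f^*+\delta$.

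We call $\mathcal A$ *invariant* if its sequence of sample points has the same distribution for $f$ and $f+C$, for every $f$ and every constant $C$. Deterministic algorithms with this property are called homogeneous in [1, 10]. Examples are the median modification of [2], Liu's modification based on the average [5], DIRECT with $\epsilon=0$, and simultaneous optimistic optimization [7]. So is any method that samples a point $x_0$ and then runs DIRECT on $f-f(x_0)+C$ for many constants $C$.

The closest earlier results are Theorems 3.1 and 3.2 of [2] and the related results of Liu [5] and Žilinskas [10, Sect. 5]. These describe what a sufficiently large constant does to DIRECT. The evidence on what invariance costs has been experimental. The median modification is slower than DIRECT on two of the nine unshifted problems in [2]. Stripinis and Paulavičius [9, Sect. 2.2] report that, out of 81 test problems, DIRECT solved 10 more than the median modification and 23 more than the average modification. We know of no earlier lower bound that compares DIRECT with all invariant algorithms.

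Our results hold for every fixed $n\ge1$ and $0<\epsilon\le1/100$, a range that includes the usual value $10^{-4}$. They rest on the fact that a *small* constant can steer DIRECT. We construct one function $g$ for which the value of $C$ selects one of $\delta^{-n+\eta}$ separated points, and DIRECT applied to $g+C$ reaches that point in $O(\log(1/\delta))$ evaluations (Theorem 3.1). This has three consequences.

- The cost of DIRECT can alternate many times between a logarithm and a power of $1/\delta$ as the constant ranges over an interval of length $O(\delta)$ (Theorem 3.3).
- Every invariant algorithm is almost as slow as grid search on some problem with $f^*=0$ that DIRECT solves in $O(\log(1/\delta))$ evaluations (Theorem 4.2). The exponents in this result are sharp (Theorem 4.3).
- For each invariant algorithm, nearly the same gap occurs on one fixed function along a sequence of accuracies tending to zero (Theorem 4.4).

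These are comparisons problem by problem. They do not say that DIRECT has a better worst case over all Lipschitz functions.

Section 2 recalls DIRECT. Section 3 contains the construction, and Sect. 4 applies it to invariant algorithms.

## 2 DIRECT

### 2.1 Selection and division

DIRECT maintains a partition $\mathcal S$ of $\Omega$ into hyperrectangles, which we call *cells*. Initially $\mathcal S=\{\Omega\}$. The sampled points are the centers $c_R$ of the cells, and $f_{\min}$ is the lowest sampled value. The size $\alpha(R)$ of a cell is half its diameter. For $K>0$ put

$$h_K(R)=f(c_R)-K\alpha(R).$$

**Definition 1** ([4]) A cell $R$ is *potentially optimal* if, for some $K>0$,

$$h_K(R)\le h_K(T)\quad\text{for all }T\in\mathcal S, \tag{2}$$

$$h_K(R)\le f_{\min}-\epsilon|f_{\min}|. \tag{3}$$

An iteration divides all potentially optimal cells. Let $\xi$ be the longest side length of such a cell $R$. Its *stencil* consists of the points $c_R\pm(\xi/3)e_i$, where $i$ runs over the directions with side length $\xi$. DIRECT samples the stencil and ranks these directions by the smaller of their two values, lowest first. It trisects $R$ in the first direction, trisects the middle third in the second direction, and so on. We call the resulting cells the *pieces* of $R$.

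Ties between directions may be broken by any fixed rule. The evaluations within an iteration are made in a fixed order, say lexicographic.

### 2.2 Shapes and sizes

A *cube of level $k$* is a product of $n$ intervals of the form $[m3^{-k},(m+1)3^{-k}]\subset[0,1]$, with $m$ an integer. Every cell has $n-l$ sides of length $3^{-k}$ and $l$ sides of length $3^{-k-1}$, for some $k\ge0$ and $0\le l<n$. Its size is $\frac12 3^{-k}\sqrt{n-8l/9}$.

We assume throughout that $0<\epsilon\le1/100$, and we define

$$\gamma=\Big(1-\frac{8}{9n}\Big)^{-1/2}-1,\qquad \beta=\epsilon\gamma .$$

Then $4/(9n)\le\gamma\le2$ and $\beta\le2\epsilon\le1/50$. Let $R^+$ denote the upper third of $R$ in the first coordinate direction in which $R$ is longest. The following facts are immediate from the rules above.

- **(F1)** Unequal sizes differ by a factor of at least $1+\gamma$. A piece of $R$ has size at least $\alpha(R)/3$. If $Q$ is a cube, then $\alpha(Q)=(1+\gamma)\alpha(Q^+)$.
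- **(F2)** If a cell is larger than a cube of level $k$, then it and its pieces are unions of cubes of level $k$, and their centers are centers of such cubes.
- **(F3)** If the center of $R^+$ has a strictly lower value than the other stencil points of $R$, then $R^+$ is a piece of $R$.
- **(F4)** Every iteration divides a largest cell. Multiplying the objective by a positive number does not change the sample points.

## 3 The additive constant

### 3.1 One comparison

We begin with a small example. Suppose that a cell $S$ has the best value $v>0$, and that a cell $Q$ of size $(1+\gamma)\alpha(S)$ has value $v'$. Add a constant $C\ge0$ to the objective. For $S$, condition (3) requires $K\alpha(S)\ge\epsilon(v+C)$, while (2) with $T=Q$ requires $K\gamma\alpha(S)\le v'-v$. If no other cell interferes, $S$ is divided exactly when

$$C\le\frac{v'-v}{\beta}-v .$$

Thresholds of this kind underlie the arguments in [2] and [10].

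We can place the threshold wherever we like by choosing $v$. We will arrange many such comparisons in a search tree for $C$, with different branches in different parts of $\Omega$. The difficulty is that DIRECT divides cells of many sizes at once and may return to branches it has passed. To prevent this we keep a supply of large undivided cells, whose values make the abandoned cells fail (2).

### 3.2 Steering the search

Let $r$ and $s$ be integers with $3^r\ge15n$ and $s\ge1$. Let $k_0$ be the least integer with $3^{nk_0}\ge s\,3^{nr-1}$, and set

$$\sigma=3^{-k_0-sr},\qquad M=\frac{\sigma^{-n}}{3\cdot27^{s}},\qquad B=3ns\,3^{n(r+1)},\qquad w=\frac{\beta\sigma}{5000M}. \tag{4}$$

For a fixed large $r$, the number $B$ grows linearly in $s$, whereas $M$ grows exponentially.

**Theorem 3.1** *There are a 1-Lipschitz function $g$ on $\Omega$ and disjoint open balls $D_1,\dots,D_M\subset\Omega$, with centers $x_1,\dots,x_M$, such that the following hold for each $j$.*

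(i) *$g\ge\sigma/50$ on $\Omega$, and $g(x)+jw\le\|x-x_j\|$ for $x\notin D_j$.*

(ii) *Let $F:\Omega\to\mathbb R$ satisfy $|F-g-jw|\le\beta w/8$ outside $D_1\cup\dots\cup D_M$. Then DIRECT applied to $F$ samples $x_j$ within $B$ evaluations.*

*Proof* We construct $G=40\sqrt n\,g$, and we multiply $F$ by the same factor, as (F4) permits. For $0\le i\le s$ put

$$k_i=k_0+ir,\qquad \sigma_i=3^{-k_i},\qquad \alpha_i=\tfrac12\sqrt n\,\sigma_i .$$

Let $V_0=\alpha_0$, and let $V_i=2\alpha_i$ for $i\ge1$. In the new units, $w$ and $\beta w/8$ become

$$W=\frac{\beta V_s}{125M},\qquad p=\frac{\beta W}{8}.$$

**The tree.** The only *chamber* of generation 0 is $\Omega$. The *rooms* of a chamber of generation $i$ are the cubes of level $k_i$ that it contains. List them in any order as $Q_1,\dots,Q_{N_i}$. For $q\le N_i/3$, call $S_q=Q_q^+$ a *gate*. If $i<s$, the boxes $S_q^+$ are chambers of generation $i+1$. If $i=s$, their centers are the *targets*.

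The box $S_q^+$ is a union of cubes of level $k_i+2$ and has one ninth of the volume of $Q_q$. Since $r\ge3$, the numbers of rooms are

$$N_1=\dots=N_s=N:=3^{nr-2}\ge3,\qquad N_0=3^{nk_0},$$

and $3sN\le N_0<3^{n+1}sN$. A target is specified by a sequence $(q_0,\dots,q_s)$ with $1\le q_i\le N_i/3$. There are $M$ targets, and we number them $x_1,\dots,x_M$ in the lexicographic order of these sequences.

The *points of generation $i$* are the centers of the rooms of that generation, together with the stencil points of those rooms and of their gates. We make one exception: the center of a chamber of generation $i+1$ is the center of one of its own rooms, and it counts only in generation $i+1$. Let $X$ be the set of points of all generations.

A point of generation $i$ is the center of a cube of level $k_i+2$, and that cube is not contained in any chamber of generation $i+1$. Hence

$$\|x-x'\|\ge\sigma_i/18 \tag{5}$$

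whenever $x$ has generation $i$ and $x'\ne x$ has generation at least $i$. Let $D_j$ be the open ball of radius $\sigma/18$ about $x_j$. These balls are inscribed in distinct cubes of level $k_s+2$, so they are disjoint. By (5), $D_j\cap X=\{x_j\}$.

**The values.** Consider a chamber of generation $i$. For $q\le N_i/3$, let $J_q$ be the largest index of a target in $S_q$, and put $\theta_q=(J_q+\frac12)W$. Define

$$G(c_{Q_q})=V_i+3pq\quad(q\le N_i),\qquad G(c_{S_q})=\frac{G(c_{Q_{q+1}})-\beta\theta_q}{1+\beta}\quad(q\le N_i/3). \tag{6}$$

At all other points of generation $i$, let $G=V_i$.

We have $N_i\le3M$ and $\beta\theta_q\le MW$. Moreover,

$$3pN_i+MW+p\le 0.01\beta^2V_s+0.008\beta V_s\le0.01\beta V_i .$$

It follows that, if $x$ has generation $i$, $0\le j\le M$ and $|e|\le p$, then $v=G(x)+jW+e$ satisfies

$$\begin{cases}|v-V_i/(1+\beta)|\le0.01\beta V_i&\text{if }x\text{ is the center of a gate},\\ |v-V_i|\le0.01\beta V_i&\text{otherwise.}\end{cases} \tag{7}$$

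The first range lies strictly below the second. In both cases

$$0.97V_i\le(1-1.01\beta)V_i\le v\le(1+0.01\beta)V_i\le1.01V_i. \tag{8}$$

By (5) and (8), $G$ is $20\sqrt n$-Lipschitz on $X$. Extend it by McShane's formula [6],

$$G(x)=\min_{x'\in X}\big(G(x')+20\sqrt n\,\|x-x'\|\big).$$

Then $g=G/(40\sqrt n)$ is $\frac12$-Lipschitz, and $g\ge0.97\sigma/40\ge\sigma/50$. Also $g(x_j)+jw\le1.01\sigma/40\le\sigma/36$. For $\|x-x_j\|\ge\sigma/18$ this gives

$$g(x)+jw\le\sigma/36+\tfrac12\|x-x_j\|\le\|x-x_j\|,$$

which proves (i).

**The run.** Fix $j$ and $F$ as in (ii). From now on $h_K$ and $F_{\min}$ refer to $F$. The bounds (7) and (8) hold for $v=F(x)$ at all points of $X$ other than the targets.

Let $P_0\supset\dots\supset P_s$ be the chambers containing $x_j$. We show that the run passes through stages $0,\dots,s$, where stage $i$ begins when $P_i$ becomes a cell. In stage $i$, we write $Q_q$ and $S_q$ for the rooms and gates of $P_i$, and $S_{q^*}$ for the gate containing $x_j$. A cell is *inner* if it lies in $P_i$, and *outer* otherwise. An outer cell that is a room of generation 0 is a *reserve room*.

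We prove by induction that two statements hold at the start of each iteration of stage $i$.

(A) The inner cells are in one of the following states.

- *Filling:* all inner cells are unions of rooms, and at least one is larger than a room.
- *Scanning at $q$*, where $0\le q\le q^*$: the inner cells are $Q_{q+1},\dots,Q_{N_i}$ and the pieces of $Q_1,\dots,Q_q$. By (7) and (F3), these pieces include $S_1,\dots,S_q$.

(B) Each outer cell lies in a room of some generation $m<i$, and its center is a point of generation $m$. If $i\ge1$, there is at least one reserve room.

Both statements hold initially. Assume that they hold at the start of some iteration. Then no target has been sampled, and the inner centers are points of generation $i$. Since $V_i\le\frac2{15}V_m$ for $m<i$, the value $F_{\min}$ is attained at an inner center and satisfies (8). We determine which cells are divided.

*Step 1: outer cells.* Let $i\ge1$ and $\lambda=1+0.01\beta$. For $m<i$, the assumption $3^r\ge15n$ gives

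$$F_{\min}\le2.02\cdot3^{-r}\alpha_m\le\min\{0.14,\ 0.31\gamma\}\,\alpha_m .$$

Let $T$ be an outer cell other than a reserve room, with $m$ as in (B). If $m\ge1$, then $h_\lambda(T)\ge(1.94-1.01)\alpha_m$. If $m=0$, then $\alpha(T)\le\alpha_0/(1+\gamma)$, so

$$h_\lambda(T)\ge\Big(\frac{\gamma}{1+\gamma}-1.02\beta\Big)\alpha_0\ge0.32\gamma\alpha_0 .$$

In both cases $h_\lambda(T)>F_{\min}$. A reserve room $Q$ satisfies $h_\lambda(Q)\le0$ and $h_{1/2}(Q)\ge0.47\alpha_0>F_{\min}$. Consequently,

$$h_K(T')>F_{\min}\quad\text{for every outer cell }T'\text{ and every }K\le\tfrac12. \tag{9}$$

If $T$ satisfies (3), then $K>\lambda$. But then a reserve room $Q$ has

$$h_K(Q)=h_\lambda(Q)-(K-\lambda)\alpha_0<h_\lambda(T)-(K-\lambda)\alpha(T)=h_K(T),$$

and (2) fails. Thus only reserve rooms can be divided among the outer cells. By (6) they have distinct values under $F$, so at most one is divided.

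*Step 2: the largest inner cells.* Their centers are centers of rooms, so their values are distinct. Only the lowest one, $R$, can be potentially optimal. We show that it is, using $K=4\epsilon V_i/\alpha(R)\le8\epsilon$. By (8),

$$h_K(R)\le(1-3.98\epsilon)V_i\le(1-3.02\epsilon)V_i\le(1-\epsilon)F_{\min},$$

which is (3). If $T$ is a smaller inner cell, then (F1) and (8) give

$$h_K(T)-h_K(R)\ge\Big(\frac{4\beta}{1+\gamma}-1.02\beta\Big)V_i>0 .$$

For outer cells, (2) follows from (9). Hence $R$ is divided.

*Step 3: smaller inner cells that are not gates.* Suppose that such a cell $T$ were potentially optimal. Comparing it with $R$ in (2) and using (7), we get

$$K\gamma\alpha(T)\le F(c_R)-F(c_T)\le0.02\beta V_i .$$

Thus $K\alpha(T)\le0.02\epsilon V_i$. However, (3) requires $K\alpha(T)\ge\epsilon F_{\min}\ge0.97\epsilon V_i$. So $T$ is not divided.

*Step 4: gates.* Suppose that the state is scanning at $q\ge1$. Consecutive thresholds $\theta_t$ increase by at least $W$. Since $\beta W=8p$, (6) gives

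$$F(c_{S_t})-F(c_{S_{t+1}})\ge\frac{8p-3p}{1+\beta}-2p>0\qquad(1\le t<q).$$

Hence $F_{\min}=F(c_{S_q})$, and $S_q$ is the only inner gate that can be potentially optimal.

For $S_q$, condition (3) says that $K\ge K_0:=\epsilon F_{\min}/\alpha(S_q)$. Together with (2) for $T=Q_{q+1}$, this forces

$$F(c_{Q_{q+1}})-(1+\beta)F(c_{S_q})\ge0. \tag{10}$$

Conversely, assume (10) and take $K=K_0$. Then (2) holds for all inner rooms, because $Q_{q+1}$ is the lowest of them. It holds for the other inner cells, because they are no larger and no lower than $S_q$. It holds for outer cells by (9), because $K_0\le6.1\epsilon$. So $S_q$ is divided if and only if (10) holds.

By (6), the left side of (10) differs from $\beta(\theta_q-jW)$ by at most $(2+\beta)p<3p$. On the other hand, $\beta|\theta_q-jW|\ge\beta W/2=4p$. Therefore (10) holds if and only if $j\le J_q$. Since $q\le q^*$, this means that $q=q^*$.

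*Step 5: transitions and counting.* In the filling state exactly one inner cell is divided, and it is larger than a room. By (F2), the next state is filling or scanning at 0. Each division adds at least two cells, so there are at most $(N_i-1)/2$ filling iterations.

When scanning at $q<q^*$, the only inner cell divided is $Q_{q+1}$, and the next state is scanning at $q+1$. When scanning at $q^*$, the inner cells divided are $Q_{q^*+1}$ and $S_{q^*}$. If $i=s$, this samples $x_j$. If $i<s$, the center of $P_{i+1}=S_{q^*}^+$ has the strictly lowest value on the stencil of $S_{q^*}$, by (8). So $P_{i+1}$ becomes a cell, and stage $i+1$ begins in the filling state. The other cells in $P_i$ become outer cells of the kind described in (B). The pieces of a reserve room are also of this kind.

Stage $i$ thus lasts at most $(N_i-1)/2+N_i/3+1\le N_i$ iterations. Stage 0 leaves at least $2N_0/3-1>sN$ reserve rooms. The later stages last at most $sN$ iterations in total, and each iteration uses at most one reserve room. This completes the induction.

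Each iteration divides at most three cells and so makes at most $6n$ evaluations. The total is at most $1+6n(N_0+sN)\le9nN_0\le B$. ∎

### 3.3 The cost as a function of the constant

The next lemma gives two useful choices of $r$ and $s$. In the rest of the paper, $\Lambda$ and the meaning of "sufficiently small $\delta$" depend only on $n$, $\epsilon$ and $\eta$.

**Lemma 3.2** *Let $0<\eta<1$. There is a constant $\Lambda$ such that, for all sufficiently small $\delta$, one can choose $r$ and $s$ with $200\delta/\beta\le\sigma\le\Lambda\delta$ and with whichever of the following is desired:*

(I) *$B\le\Lambda\log(1/\delta)$ and $M\ge2\delta^{-n+\eta}$;*

(II) *$B\le\delta^{-\eta}$ and $M\ge2\delta^{-n}/\Lambda$.*

*In both cases $g>2\delta$ and $\beta w/8\ge\delta^{n+1}$.*

*Proof* For (I), fix $r\ge6/\eta$ with $3^r\ge15n$. Since $27^s\le\sigma^{-3/r}$, we have

$$M\ge\tfrac13\sigma^{-n+\eta/2},\qquad B=O(s)=O(\log(1/\sigma)). \tag{11}$$

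Take the largest $s$ with $\sigma\ge200\delta/\beta$. Increasing $s$ by one divides $\sigma$ by at most $3^{r+1}$, so $\sigma=O(\delta)$, and (I) follows.

For (II), fix $s>n/\eta$ and take the largest $r$ with $\sigma\ge200\delta/\beta$. Increasing $r$ by one divides $\sigma$ by $3^{s+1}$, so again $\sigma=O(\delta)$. Now $M$ is a fixed multiple of $\sigma^{-n}$, and $B=O(\sigma^{-n/s})$. This gives (II).

Finally, $g\ge\sigma/50>2\delta$. Since $M\le\sigma^{-n}$, we also have $\beta w/8\ge(\beta/200)^2\sigma^{n+1}\ge\delta^{n+1}$. ∎

In the experiment of [2, Fig. 6], the cost of DIRECT rises as the added constant grows. In general the dependence is far from monotone, even for constants of the order of the requested accuracy.

**Theorem 3.3** *Let $0<\eta<1$, let $\delta$ be sufficiently small, and let $\ell$ and $H$ be positive integers with $\ell^2H\le\delta^{-n+\eta}$. There are a 1-Lipschitz function $f$ with $f^*=0$ and constants*

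$$0<C_1<C_1'<C_2<C_2'<\dots<C_\ell<C_\ell'\le\Lambda\delta$$

*such that, for every $i$,*

$$\operatorname{cost}_{\rm DIRECT}(f+C_i,\delta)\le\Lambda\log(1/\delta),\qquad \operatorname{cost}_{\rm DIRECT}(f+C_i',\delta)>H .$$

*Proof* Use choice (I). Since $\ell(\ell H+1)\le M$, we can take $\ell$ successive blocks of $\ell H+1$ consecutive indices in $\{1,\dots,M\}$. If $m_i$ is the last index of block $i$, put $C_i'=(m_i+\frac12)w$. These constants are at most $\sigma$.

Run DIRECT for $H$ evaluations on each function $g+C_i'$. Together these runs meet at most $\ell H$ balls. So block $i$ contains an index $j_i$ whose ball is met by none of them. Put $C_i=j_iw$ and

$$f(x)=\min\Big\{g(x),\ \min_i\|x-x_{j_i}\|\Big\}.$$

By Theorem 3.1(i), $f=g$ outside the chosen balls. By Theorem 3.1(ii), DIRECT applied to $f+C_i$ samples the global minimizer $x_{j_i}$ within $B$ evaluations. On $f+C_i'$, its first $H$ sample points are those of the run on $g+C_i'$, and $f=g>\delta$ at all of them. ∎

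## 4 Invariant algorithms

### 4.1 A lower bound

We now hide the minimizer in one of the balls $D_j$. The additive constant leads DIRECT to it, but is of no use to an invariant algorithm. The counting step is the classical argument for lower bounds in global optimization; see, for example, [8].

**Lemma 4.1** *Let $\mathcal A$ be invariant.*

(i) *If $f-f'$ is constant outside a ball $D$, then the probability that the first $H$ sample points avoid $D$ is the same for $f$ and $f'$.*

(ii) *Let $D_1,\dots,D_M$ be disjoint balls, and suppose that $f_j-g$ is constant outside $D_j$ for each $j$. Then, for some $j$, the first $\lfloor M/2\rfloor$ sample points for $f_j$ avoid $D_j$ with probability at least $1/2$.*

*Proof* In (i), invariance lets us take the constant to be zero. With the same random numbers, the two runs then choose the same points up to and including the first point in $D$.

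For (ii), run $\mathcal A$ on $g$. Its first $\lfloor M/2\rfloor$ points meet at most $M/2$ balls, so some $D_j$ is met with probability at most $1/2$. Now apply (i). ∎

The next theorem includes the case $f^*=0$, in which the problem has no additive offset at all. It also allows small errors in the function values supplied to DIRECT.

**Theorem 4.2** *Let $n\ge1$, $0<\epsilon\le1/100$ and $0<\eta<1$. Let $\delta$ be sufficiently small, let $0\le y\le\delta$, and let $(B^*,H^*)$ be either of the pairs*

$$\big(\Lambda\log(1/\delta),\ \delta^{-n+\eta}\big),\qquad\big(\delta^{-\eta},\ \delta^{-n}/\Lambda\big).$$

*There is a finite family $\mathcal F$ of 1-Lipschitz functions, each with minimum value $y$ and a unique minimizer, with the following properties.*

(i) *If $f\in\mathcal F$ and $|F-f|\le\delta^{n+1}$ on $\Omega$, then DIRECT applied to $F$ samples the minimizer of $f$ within $B^*$ evaluations.*

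(ii) *For every invariant algorithm $\mathcal A$ there is an $f\in\mathcal F$ such that $\operatorname{cost}_{\mathcal A}(f,\delta)>H^*$ with probability at least $1/2$.*

*Proof* Choose $r$ and $s$ by Lemma 3.2, and let $\mathcal F$ consist of the functions

$$f_j(x)=\min\{g(x)+jw,\ y+\|x-x_j\|\},\qquad 1\le j\le M .$$

The unique minimizer of $f_j$ is $x_j$. Outside $D_j$ we have $f_j=g+jw>y+\delta$. Part (i) follows from Theorem 3.1(ii), and part (ii) from Lemma 4.1(ii). ∎

The algorithm in (ii) may be designed with full knowledge of $\delta$ and $\mathcal F$, and it need not resemble DIRECT. In particular, no invariant replacement for (3) and no invariant restart strategy avoids the loss.

### 4.2 Sharpness

By the *grid sweep* we mean the algorithm that samples the centers of the cubes of level $k$ for $k=0,1,2,\dots$, without repetition. It is invariant, and it completes level $k$ after $3^{nk}$ evaluations. Part (iii) below adapts the proof of [2, Theorem 3.2].

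**Theorem 4.3** *Let $f$ be 1-Lipschitz, let $0<\delta\le1$, and suppose that $\operatorname{cost}_{\rm DIRECT}(f,\delta)\le H$, where $H$ is an integer. Then the cost of the grid sweep is at most each of the following:*

(i) $O(\delta^{-n})$;

(ii) $3^{n+H/2}$;

(iii) $3^nH\big(1+\sqrt n/(\epsilon f^*)\big)^n$, *provided that $f^*>0$.*

*Suppose in addition that $\operatorname{cost}_{\rm DIRECT}(f+C,\delta)\le H$ whenever $|C|\le\rho$, where $0<\rho\le1$. Then:*

(iv) *an invariant algorithm that depends only on $n,\epsilon,H,\rho$ and the number $y=f^*$ has cost $O\big(H+(H/\rho)^{n/(n+1)}\big)$ on $f$.*

*The implied constants depend only on $n$.*

*Proof* Every point of $\Omega$ is within $\sqrt n\,3^{-k}/2$ of a center of level $k$. This gives (i).

Let $x$ be the first point sampled by DIRECT with $f(x)\le f^*+\delta$. We may assume that $x$ is not the center of $\Omega$. Then $x$ lies on the stencil of a divided cell $R$, whose longest side is $3^{-k}$, say. The sweep samples $x$ within $3^{n(k+1)}$ evaluations. By (F2), the ancestors of $R$ include cubes of levels $0,\dots,k-1$. Dividing each took $2n$ evaluations, so $2nk\le H$. This gives (ii).

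When $R$ was selected there were at most $H$ cells. One of them, $T$, had volume at least $1/H$, and hence $\alpha(T)\ge\frac12\sqrt n\,H^{-1/n}$. If $f^*>0$, then (2) and (3) give

$$K(\alpha(T)-\alpha(R))\le\sqrt n,\qquad K\alpha(R)\ge\epsilon f^* .$$

Thus $\alpha(T)/\alpha(R)\le1+\sqrt n/(\epsilon f^*)$. Since $\alpha(R)\le\frac12\sqrt n\,3^{-k}$, part (iii) follows.

For (iv), put $d=(\rho/H)^{1/(n+1)}$. In $O(d^{-n})$ evaluations, the sweep finds a best value $v\in[y,y+d]$. For each $t=0,\rho,\dots,\lfloor d/\rho\rfloor\rho$, run DIRECT for $H$ evaluations on $f-v+y+t$. With $y$ treated as a fixed parameter, this algorithm is invariant. One of the constants $t-(v-y)$ has absolute value at most $\rho$, and the corresponding run succeeds. The total cost is $O(d^{-n})+H(1+d/\rho)$, as claimed. ∎

Consider the first pair in Theorem 4.2. By (i), the exponent $n$ cannot be increased. By (ii), $\log(1/\delta)$ cannot be replaced by $o(\log(1/\delta))$, so an exponential loss is the largest possible.

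The other two exponents are also sharp. If the minimum value is raised to $\delta^t$ with $0<t<1$, then (iii) gives an invariant algorithm with cost $\delta^{-nt+o(1)}$. If the permitted error is raised to $\delta^t$ with $0<t<n+1$, then (iv) gives one with cost $\delta^{-nt/(n+1)+o(1)}$. After either change the theorem would fail for small $\eta$.

### 4.3 Asymptotic convergence on one function

The family in Theorem 4.2 changes with $\delta$. One might therefore hope that, on any fixed problem, a good invariant algorithm eventually keeps up with DIRECT. The next theorem rules this out.

**Theorem 4.4** *Let $n\ge1$, $0<\epsilon\le1/100$ and $0<\eta<1$, and let $\mathcal A$ be invariant. There are a 1-Lipschitz function $f$ with $f^*=0$ and positive numbers $\delta_m\to0$ such that, for every $m$,*

$$\operatorname{cost}_{\rm DIRECT}(f,\delta_m)\le\big(\log(1/\delta_m)\big)^{1+\eta},\qquad \Pr\big[\operatorname{cost}_{\mathcal A}(f,\delta_m)>\delta_m^{-n+\eta}\big]\ge\tfrac12 .$$

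The proof repeatedly inserts a small copy of the construction near the current minimizer. Call a 1-Lipschitz function $f$ *pointed at $z$* if $f(z)=0$ and $f(x)\ge b\|x-z\|$ on $\Omega$ for some $b\in(0,1]$.

**Lemma 4.5** *Under the assumptions of Theorem 4.4, let $f$ be pointed at $z$ and let $0<t<1$. There are a function $f'$ pointed at a point $z'$, an open ball $D'$ centered at $z'$, and numbers $0<\rho'\le\delta'\le t$ with the following properties.*

(i) *$|f'-f|\le t$, $\|z'-z\|\le t$, and $f'-f$ is constant on $\{x\in\Omega:\|x-z\|\ge t\}$.*

(ii) *$f'\ge3\delta'$ outside $D'$. With probability at least $1/2$, the first $\lfloor(\delta')^{-n+\eta}\rfloor$ sample points of $\mathcal A$ for $f'$ avoid $D'$.*

(iii) *If $|F-f'|\le\rho'$, then DIRECT applied to $F$ samples $z'$ within $(\log(1/\delta'))^{1+\eta}$ evaluations.*

*Proof* Choose a cube $U$ of some level that contains $z$ and whose side $u$ and diameter $d=\sqrt n\,u$ satisfy $6d/b\le t$. Let $\psi:U\to\Omega$ be the map that translates and rescales $U$ onto $\Omega$. Let $\pi$ be the nearest-point projection onto $U$.

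Apply Theorem 3.1 with $r$ fixed as in (11) and with $s$ large. How large $s$ must be may depend on $u$, $b$ and $t$. Put

$$a=\tfrac12uB^{-1/n},\qquad \mu=\frac{\gamma ba}{250n},\qquad \delta'=\frac{\mu\sigma}{150},\qquad \rho'=\min\Big\{\delta',\frac{\mu\beta w}{8}\Big\}.$$

With $\varphi_j(x)=\min\{g(x)+jw,\|x-x_j\|\}$, define

$$f_j(x)=\max\Big\{\mu\varphi_j(\psi\pi x)+\tfrac b2\operatorname{dist}(x,U),\ \ f(x)-2d+\mu jw\Big\}. \tag{12}$$

Since $\mu\le u/2$, the function $f_j$ is 1-Lipschitz. Moreover $0\le\mu\varphi_j\le d/2$ and $0\le\mu jw\le d$. On $U$ the second term in (12) is at most zero, so $f_j=\mu\varphi_j\circ\psi$ there. Since $\varphi_j$ is pointed at $x_j$, the first term shows that $f_j$ is pointed at $z_j=\psi^{-1}x_j$.

The first term in (12) is at most $d/2+\frac b2\|x-z\|$. Hence $|f_j-f|\le2d$, and the second term is the larger one when $\|x-z\|\ge6d/b$. So (i) holds for every $j$.

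Outside the ball $\psi^{-1}D_j$, we have $f_j\ge\mu\sigma/50=3\delta'$ and

$$f_j(x)-\mu jw=\max\Big\{\mu g(\psi\pi x)+\tfrac b2\operatorname{dist}(x,U),\ f(x)-2d\Big\}.$$

The right side does not depend on $j$. Choose $j$ by Lemma 4.1(ii), and set $f'=f_j$, $z'=z_j$ and $D'=\psi^{-1}D_j$. The number $\delta'$ is a fixed multiple of $\sigma B^{-1/n}$. For large $s$ we therefore have $\delta'\le t$ and, by (11), $M/2\ge(\delta')^{-n+\eta}$. This proves (ii).

To prove (iii), let $|F-f'|\le\rho'$. By (F2), $U$ lies inside a larger cell until it becomes a cell itself. By (F4), each iteration before that time divides a cell larger than $U$. There are at most $u^{-n}$ such divisions, because each splits a union of cubes of side $u$ into several such unions. So $U$ becomes a cell within $u^{-n}$ iterations. This bound does not depend on $s$, and $a\to0$ as $s\to\infty$. For large $s$, all cells thus have size at least $a$ at that moment.

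From then on, we compare the run with the *model run*, in which DIRECT is applied to $F$ on $U$ alone. By Theorem 3.1(ii), the model run samples $z'$ within $B$ evaluations. Until then its partition has at most $B$ cells, so its largest cell has size at least $a$. Put

$$Y=2\sqrt n\,\mu,\qquad K_1=\frac{6Y}{\gamma a}<\frac{b}{18\sqrt n}.$$

On $U$ we have $|F|\le Y$. A potentially optimal cell of the model run satisfies Definition 1 with some $K\le K_1$. Indeed, by (F1) the largest size exceeds every other size by at least $\gamma a/3$. If the cell is not a largest one, comparison with a largest one in (2) forces $K\le K_1$. If it is a largest one, then $K=K_1$ satisfies (2), and also (3) because $K_1a\ge3Y$.

Now let $T$ be a cell outside $U$ with $\alpha(T)\ge a/3$. The distance from $c_T$ to $U$ is at least half the shortest side of $T$, and so at least $\alpha(T)/(3\sqrt n)$. By (12), for $K\le K_1$,

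$$h_K(T)\ge\frac{b\,\alpha(T)}{6\sqrt n}-Y-K_1\alpha(T)>2K_1\alpha(T)-Y\ge Y. \tag{13}$$

Suppose that the cells in $U$ are those of the model run, and that all other cells have size at least $a/3$. By (13), $F_{\min}$ is attained in $U$, and the same cells of $U$ are potentially optimal in both runs. A cell outside $U$ of size at most $a$ is not potentially optimal, because a largest cell in $U$ is at least as large and has a lower value. By (F1), both suppositions therefore persist until $z'$ is sampled.

At the end of that iteration there are at most $(2n+1)B$ cells in $U$. Every other cell has volume at least $(2a/(9\sqrt n))^n$, so there are at most $(9\sqrt n/u)^nB$ of them. The number of evaluations equals the number of cells, which is $O(s)$. Since $\log(1/\delta')\ge s$, part (iii) holds for large $s$. ∎

*Proof of Theorem 4.4* Start with any $z_0\in\Omega$, $f_0(x)=\|x-z_0\|$ and $t_0=1/2$. For $m\ge1$, apply Lemma 4.5 to $f_{m-1}$ and $t_{m-1}$ to obtain $f_m$, $z_m$, $D_m'$, $\rho_m$ and $\delta_m$. Let $t_m$ be one quarter of the smallest of $t_{m-1}$, $\rho_m$ and the radius of $D_m'$.

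For $m\ge1$, the sum $\sum_{l\ge m}t_l$ is smaller than both $\rho_m$ and the radius of $D_m'$. Hence $\delta_m\to0$, and $f_m$ converges uniformly to a 1-Lipschitz function $f$ with $f^*=0$ and $|f-f_m|\le\rho_m\le\delta_m$. For $l\ge m$, the ball of radius $t_l$ about $z_l$ lies in $D_m'$. Thus $f-f_m$ is constant outside $D_m'$.

By Lemma 4.5(iii), DIRECT applied to $f$ samples $z_m$ within the stated number of evaluations, and $f(z_m)\le\delta_m$. Outside $D_m'$ we have $f\ge2\delta_m$. The bound for $\mathcal A$ now follows from Lemma 4.5(ii) and Lemma 4.1(i). ∎

## 5 Conclusion

Through the test (3), a small additive constant can choose among exponentially many searches. For $0<\epsilon\le1/100$, the modification of Finkel and Kelley therefore cannot be improved to an invariant method whose cost is within a polynomial of the cost of DIRECT on all Lipschitz problems with minimum value zero. The unavoidable loss is exponential, and a grid sweep shows that it need be no larger.

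Our examples are artificial, and the constants in our bounds grow rapidly with the dimension. The results concern the original selection and division rules of [4]. They leave open how large the loss must be on narrower classes, such as functions with a bounded number of local minima.
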